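\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Sharp rates and honest confidence balls for robust\\ variable selection and multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the \emph{active} coordinates of a signal when the noise may be non-normal, biased and dependent. For signals whose active and inactive coordinates are separated, Belitser and Nurushev bounded the Hamming risk and the radius of a confidence ball by unspecified powers of the sparsity ratio. We determine the optimal risk and radius, and the minimax value of FDR+NDR, up to constant factors, and attain them without knowing the sparsity. We then construct a confidence ball for the active set whose coverage holds for \emph{every} signal. Under a restriction on the number of moderately large coordinates, its radius is optimal signal by signal, up to a subpolynomial factor. Two phase transitions result. In natural units, the active set can be recovered at a polynomial rate exactly when the separation exceeds $1$, whereas an honest ball can certify such a recovery only when the separation exceeds $2$.
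\end{abstract}

\section{Introduction}

Suppose that many quantities are measured with noise and only a few are large enough to matter. \emph{Variable selection} and \emph{multiple testing} both produce a list of these \emph{active} quantities. In a genetic screen, for example, this is the list of loci that go on to further study. One wants the list to contain few mistakes, and one also wants a statement, computed from the data, of how many mistakes it contains. Such a statement is most useful if it stays true when no clear gap divides the large effects from the small ones.

\subsection{The model and the robust setting}

We work in the setting of Belitser and Nurushev \cite{BN22}, whose theorems we number as in the arXiv version. The data are
\begin{equation}\label{model}
X_i=\theta_i+\xi_i,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
with unknown $\theta\in\RR^n$. The law of $\xi$ is unknown and may depend on $\theta$. We only assume that, for given $C>0$ and $H\ge1$, it lies in the class $\mathcal P$ defined by
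\begin{equation}\label{A1}\tag{A1}
\PP\Big(\sum_{i\in I}\xi_i^2\ge C|I|+M\Big)\le He^{-M},\qquad I\subseteq[n],\ M\ge0.
\end{equation}
Put $\ell(k)=k\log(e^2n/k)$ and $\ell(0)=0$. The \emph{active set} at level $c\ge0$ is the smallest minimizer
\begin{equation}\label{active}
I_c=I_c(\theta)=\arg\min_{I\subseteq[n]}\Big\{\sum_{i\notin I}\theta_i^2+c^2\ell(|I|)\Big\},
\qquad s_c=|I_c|.
\end{equation}
The signals with separated active and inactive coordinates form the classes
\[
\Theta(a,b)=\{\theta\in\RR^n: I_a(\theta)=I_b(\theta)\},\qquad 0\le b<a.
\]
The model in \cite{BN22} has a noise intensity $\sigma$, and a rate $\alpha_\xi$ in the exponent of \eqref{A1}. Multiplying the data by $\sqrt{\alpha_\xi}/\sigma$ removes both. The class $\Theta(K)$ of that paper then becomes $\Theta(a,b)$ with $a^2=\alpha_\xi A_1(K)$ and $b^2=\alpha_\xi A_0(K)$.

\subsection{Selection and its uncertainty in the literature}

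Theorem 2 of \cite{BN22} bounds the Hamming risk on $\Theta(a,b)$ by a multiple of $n(s/n)^{\alpha_4}$, where $s=s_a$. The exponent $\alpha_4$ is unspecified, and the argument needs $a^2>8b^2$, among other conditions. The lower bound given there has a different exponent. Theorem 4 of \cite{BN22} gives a confidence ball with radius of order $n(s/n)^{\alpha_4'}$, $\alpha_4'<\alpha_4$, and coverage on $\Theta(a,b)$ only.

Sharp results on selection are available when the marginal noise law is known. For the Hamming risk see \cite{BNST,BMNT}, for FDR+NDR see \cite{RRJW,ACR}, and for exact recovery under dependence see \cite{GS}. The inactive coordinates there are zero or, as in \cite[Theorem 3.3]{BNST}, bounded by one given level. These results do not provide confidence balls for the active set.

Post hoc bounds \cite{GoSo,KR} control the number of false positives in a selected set. The papers \cite{MR,BVJ} give lower confidence bounds for the number of effects, under a known null or noise law. The papers \cite{BN20,NC} construct confidence sets for $\theta$ itself; in \cite{NC} this involves a superset of the support, under a minimal signal condition. A Hamming ball without any signal condition must also bound the number of \emph{missed} coordinates from the data. We know of no earlier result on the optimal radius of such a ball.

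\subsection{The scope}

First, we close the gap between the upper and lower bounds of \cite{BN22} within the robust setting. On $\Theta(a,b)$ the minimax Hamming risk and the optimal radius have order
\[
n(s/n)^{1+u^2}\log^{\nu/2}(en/s),
\]
with explicit $u=u(a,b)$ and $\nu=\nu(a,b)$, and $u>0$ if and only if $a^2-b^2>1$ (Theorems \ref{th1} and \ref{th3}).

Second, we remove the separation condition from the coverage relation. We construct a ball that covers $I_c(\theta)$ for all $\theta\in\RR^n$ and all noise laws in $\mathcal P$. It uses neither $a$, $b$ nor $s$. Its radius is governed by an explicit \emph{local rate} $\rho(\theta)$ (Theorem \ref{th2}). No honest ball does substantially better, even one designed with knowledge of the ordered magnitudes of $\theta$ (Theorem \ref{th4}).

Third, we evaluate $\rho$ on $\Theta(a,b)$. There is no \emph{deceptiveness} in \cite{BN22}, since coverage and size are required on the same class. Once coverage is required without separation, deceptiveness appears and costs a power of $n/s$, which we compute (Corollary \ref{cor}).

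\subsection{Organization of the paper}

Section \ref{prelim} collects notation and defines the two rates. Section \ref{main} contains the procedures and the upper bounds. Lower bounds and phase transitions are discussed in Section \ref{disc}, and all proofs are in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

\subsection{Notation}

Write $\mu_i=|\theta_i|$ and $Z_i=|X_i|$, so that $|Z_i-\mu_i|\le|\xi_i|$. Let $\mu_{[1]}\ge\dots\ge\mu_{[n]}$ be the ordered magnitudes. We put $\bar s=s\vee1$, $x_+=x\vee0$ and
\[
\lambda(r)=\sqrt{\log(en/r)},\qquad 0<r\le en.
\]
The letters $D$ and $\eps$ denote large and small positive constants that may change from line to line. They, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $C,H$ and on those of the parameters $a,b,c,Q,\delta$ that occur in the statement. All upper bounds hold for every noise law in $\mathcal P$.

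A selector is a measurable $\check I=\check I(X)\subseteq[n]$. Its Hamming loss for a target $I$ is $d=|\check I\triangle I|$, and $B(\check I,r)=\{J\subseteq[n]:|\check I\triangle J|\le r\}$. The rates FDR and NDR are the expectations of $\mathrm{FDP}=|\check I\setminus I|/|\check I|$ and $\mathrm{NDP}=|I\setminus\check I|/|I|$, with $0/0=0$. Each proportion is at most $d/|\check I\cup I|$, and their sum is at least this ratio. Hence
\begin{equation}\label{mtr}
\frac{d}{|I|+d}\le \mathrm{FDP}+\mathrm{NDP}\le\frac{2d}{|I|\vee1}.
\end{equation}

\subsection{Properties of the active set}

The first two items of the next lemma are close to observations in \cite[Section 2]{BN22}.

\begin{lemma}\label{lem1}
Let $\theta\in\RR^n$ and $b,c\ge0$.
\begin{itemize}
\item[(i)] If $s_c\ge1$, then $I_c=\{i:\mu_i>c\lambda(s_c)\}$. Also, $I_c\subseteq I_b$ for $b\le c$.
\item[(ii)] $\mu_{[j]}\le c\lambda(j/e)$ for $s_c<j\le n$.
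\item[(iii)] Let $b<c$, and let $z\in\RR^n$ satisfy $|z_i|=\mu_i$ outside a set $T\supseteq I_b(\theta)$. Then $|I_c(z)\cap T|\ge(1-b^2/c^2)^2|I_c(z)|$.
\item[(iv)] For $y\ge0$ and $0<p<1$,
\[
\sum_{i\notin I_b}e^{-(y-\mu_i)_+^2}\le\frac{e^2n}{1-p}\,e^{-py^2/(1+b^2)}.
\]
\end{itemize}
\end{lemma}

\subsection{The minimax rate and the local rate}

For $y\ge0$ define the convex, strictly increasing function
\begin{equation}\label{phib}
\phi_b(y)=\min_{0\le v\le1}\{v^2-1+(y-bv)^2\}=
\begin{cases}y^2/(1+b^2)-1,& by\le1+b^2,\\ (y-b)^2,& by>1+b^2.\end{cases}
\end{equation}
If $a^2>1+b^2$, the equation $\phi_b(a-u)=u^2$ has a unique root $u\in(0,a)$, namely
\begin{equation}\label{u}
u=\frac{a^2-b^2-1}{a+\sqrt{(1+b^2)(a^2-b^2)}}\ \text{ if } b(a-b)\le2,
\qquad u=\frac{a-b}2\ \text{ if } b(a-b)>2.
\end{equation}
The two cases correspond to the two cases of \eqref{phib} at the point $y_*=a-u$. Set
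\[
\nu=\frac{(1+b^2)u}{a+b^2u}\ \text{ if } 0<b(a-b)\le2,\qquad \nu=0\ \text{ otherwise}.
\]
If $a^2\le1+b^2$, set $u=\nu=0$. The \emph{minimax rate} is
\begin{equation}\label{R}
R(s)=s\,e^{-u^2\lambda^2(s)}\lambda^\nu(s),\qquad s\in[n].
\end{equation}

For $c>0$ and any $\theta\in\RR^n$, put $\tau=c\lambda(\bar s_c)$ and $f(x)=\sum_{i=1}^ne^{-(x-\mu_i)^2}$. The \emph{local rate} is
\begin{equation}\label{rho}
\rho=\rho(\theta)=\sup_{x,t\in\RR:\ (x-\tau)(t-\tau)\le0}\ \min\big\{f(x),\,f(t)e^{-(x-t)^2}\big\}\in(0,n].
\end{equation}
Replacing a negative $x$ or $t$ by zero does not decrease the minimum in \eqref{rho}.

\begin{remark}
Informally, the noise can place about $f(t)$ observations at a point $t$. These could equally be exact readings of another signal, from which the noise could carry $f(t)e^{-(x-t)^2}$ coordinates across the threshold $\tau$ to the point $x$. If that many observations are also present at $x$, their status cannot be decided.
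\end{remark}

\section{Main results}\label{main}

\subsection{Control of the preliminary size $\tilde s$}

Both procedures start from a step-up rule of the type used in \cite{BH}. Let $c>0$, let $0\le N\le n$ be an integer, and put $h_0=\sqrt{2(C+1)}$. Define
\begin{equation}\label{stilde}
\tilde s=\max\big\{k\in[N]:\ \#\{i:Z_i\ge c\lambda(k)-h_0\}\ge k/2\big\},
\end{equation}
with $\tilde s=1$ if there is no such $k$. To bound $\tilde s$ from above we use the condition
\begin{equation}\label{N}
\Big(\frac{c}{\sqrt{1+b^2}}-1\Big)\lambda(N)\ge4(C+5).
\end{equation}
It holds with $N=n$ if $c$ is large enough. It holds for $1\le N\le\eps n$ whenever $c^2>1+b^2$.

\begin{proposition}\label{prop1}
Let $\theta\in\RR^n$.
\begin{itemize}
\item[(i)] If $a\ge c$ and $1\le s_a\le N$, then $\PP(\tilde s<s_a)\le H\exp\{-s_a-(a-c)^2s_a\lambda^2(s_a)/2\}$.
\item[(ii)] Under \eqref{N}, $\PP(\tilde s\ge k)\le D\exp\{-k\lambda^2(k)/D\}$ for all integers $k\in[4\bar s_b,N]$.
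\end{itemize}
\end{proposition}

\subsection{Sharp results on active set recovery and multiple testing}

Let $a^2>1+b^2$. In \eqref{stilde} take $c^2=(a^2+b^2+1)/2$ and the largest $N\in[n]$ satisfying \eqref{N}, or $N=0$ if there is none. Define
\begin{equation}\label{selector}
\hat I=\{i:Z_i\ge x_*(\tilde s)\},\qquad
x_*(k)=\Big(y_*^2\lambda^2(k)+\frac{\nu y_*}{u}\log\lambda(k)\Big)^{1/2}.
\end{equation}

\begin{theorem}\label{th1}
Let $a^2>1+b^2$. For every $\theta\in\RR^n$,
\begin{equation}\label{th1a}
\EE|\hat I\setminus I_b|\le DR(\bar s_b),\qquad \EE|I_a\setminus\hat I|\le DR(\bar s_a).
\end{equation}
For every $\theta\in\Theta(a,b)$, with $s=s_a$, and every $M\ge D$,
\begin{gather}
\EE|\hat I\triangle I_a|\le DR(\bar s),\qquad \mathrm{FDR}+\mathrm{NDR}\le DR(\bar s)/\bar s,\label{th1b}\\
\PP\big(I_a\notin B(\hat I,MR(\tilde s))\big)\le H(D/M)^{1\vee R(\bar s)}+D(\bar s/n)^{1+u^2},\label{th1c}\\
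\PP\big(R(\tilde s)>DR(\bar s)\big)\le D(\bar s/n)^{1+u^2}.\label{th1d}
\end{gather}
\end{theorem}

Thus the exponent $\alpha_4$ of \cite{BN22} becomes $1+u^2$, and at a fixed confidence level the radius has the same order as the risk. Theorem \ref{th3} shows that neither the exponent nor the logarithmic factor can be improved.

\begin{remark}
For $b=0$ we get $u=(a^2-1)/(2a)$. This is the known exponent for exactly sparse signals in $\mathrm N(0,1/2)$ noise \cite{BNST,RRJW,ACR}. For $b>0$, the two-level formula of \cite[Example 3.1]{BNST} would require $a-b>1$. The weaker condition $a^2-b^2>1$ suffices because, by Lemma \ref{lem1}(ii), few inactive coordinates can be near their largest allowed value.
\end{remark}

\subsection{Quantifying uncertainty without separation}

Fix $c>0$, $N\in[n]$ and $\delta\in(0,1/5)$.

\medskip\noindent{\sc Definition.} A data dependent ball $B(\check I,\check r)$ is \emph{honest} if $\PP(I_c(\theta)\notin B(\check I,\check r))\le\delta$ for every noise law in $\mathcal P$ and every $\theta$ with $s_c\le N$. For $N=n$ this means every $\theta\in\RR^n$.
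\medskip

Put $K=10He^{C+1}/\delta$, $h=\sqrt{2\log K}$, and
\[
G_0(x,t)=2K\sum_{i:\,Z_i\le t+h}e^{-(x-Z_i-h)_+^2},\qquad
G_1(x,t)=2K\sum_{i:\,Z_i\ge t-h}e^{-(Z_i-x-h)_+^2}.
\]
These statistics will bound the numbers of false positives and false negatives at a cutoff $x$, when $t$ divides the inactive magnitudes from the active ones. To locate such a $t$ we bound $s_c$ from both sides. With $\tilde s$ from \eqref{stilde} for the present $c$ and $N$, let
\begin{align*}
\hat s_+&=\min\{N,\ \tilde s\vee\lceil\log K\rceil\},\\
\hat s_-&=\max\big\{j\in[n]:\ \#\{i:Z_i\ge x\}\ge3Kj+G_0(x,c\lambda(j/e))\text{ for some }x\in\mathbb Z\big\},
\end{align*}
where $\hat s_-=1$ if there is no such $j$. The bound $\hat s_-$ subtracts possible false positives from a count, in the spirit of \cite{MR}. Now minimize
\begin{equation}\label{crit}
\big\lfloor G_0(x_0,c\lambda(\hat s_-/e))\big\rfloor+\#\{i:x_1\le Z_i<x_0\}+\big\lfloor G_1(x_1,c\lambda(\hat s_+))\big\rfloor
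\end{equation}
over integers $x_1\le x_0$, breaking ties by a fixed rule. If the minimum is at most $\hat s_+$, call it $\hat r$ and put $\hat J=\{i:Z_i\ge x_0\}$. Otherwise put $\hat r=\hat s_+$ and $\hat J=\varnothing$.

\begin{theorem}\label{th2}
The ball $B(\hat J,\hat r)$ is honest. Moreover, let $b\ge0$ satisfy \eqref{N} and let $Q\ge1$. For every $\theta$ with $s_c\le N$ and $s_b\le Q\bar s_c$,
\begin{equation}\label{size}
\PP\big(\hat r\le\lfloor\rho\,e^{D\lambda(\rho)}\rfloor\big)\ge1-2\delta,\qquad\rho=\rho(\theta).
\end{equation}
\end{theorem}

\begin{remark}
The numbers $b$ and $Q$ enter only the size relation. The condition $s_b\le Q\bar s_c$ says that lowering the level from $c$ to $b$ enlarges the active set by at most a constant factor. It holds with $Q=1$ on $\Theta(a,b)$ if $b\le c\le a$, but it also allows coordinates arbitrarily close to $\tau$. The factor $e^{D\lambda(\rho)}$ grows more slowly than any power of $n/\rho$. If $\rho e^{D\lambda(\rho)}<1$, then with probability at least $1-2\delta$ the ball is a single set, so it certifies exact recovery.
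\end{remark}

\begin{remark}
The ball is computable in polynomial time. For $\hat s_-$ it suffices to try $x=\lfloor Z_i\rfloor$, $i\in[n]$. For an integer $T=O(\lambda(1))$, the first term of \eqref{crit} vanishes when $x_0\ge T$ and the last when $x_1\le-T$. By monotonicity, both cutoffs can be restricted to $[-T,T]$.
\end{remark}

\section{Discussion: optimality, phase transitions}\label{disc}

\subsection{Lower bounds}

\begin{theorem}\label{th3}
Let $0\le b<a$ and $1\le s\le\eps n$. Let $\sup$ denote the supremum over noise laws in $\mathcal P$ and over $\theta\in\Theta(a,b)$ with $s\le s_a\le2s$. For every selector $\check I$ and every data dependent radius $\check r$,
\begin{gather*}
\sup\EE|\check I\triangle I_a|\ge\eps R(s),\qquad\sup(\mathrm{FDR}+\mathrm{NDR})\ge\frac{\eps R(s)}{3s},\\
\sup\Big\{\PP\big(I_a\notin B(\check I,\check r)\big)+\PP\big(\check r\ge\eps R(s)/2\big)\Big\}\ge1-\frac4{\eps R(s)}.
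\end{gather*}
\end{theorem}

So the risk bounds \eqref{th1b} are sharp up to constants. The same is true of the radius once $R(s)$ exceeds a constant; below that, the radius in Theorem \ref{th1} is bounded. In particular, the minimax FDR+NDR has the order of the minimax Hamming risk divided by $s$. For this risk, that is the scaling conjectured in \cite[Section 4.1]{BN22}. If $a^2\le1+b^2$, the empty selector attains the rate $R(s)=s$.

A lower bound for a single signal has to allow relabelling of the coordinates, since a procedure could otherwise be centred at the right answer. Benchmarks of this kind come from compound decision theory; see \cite{W}.

\begin{theorem}\label{th4}
Let $c^2>1+b^2$ and $Q\ge1$. Let $\theta$ satisfy $\bar s_c\le\eps N$ and $s_b\le Q\bar s_c$, and put $\rho=\rho(\theta)$. For every honest ball $B(\check I,\check r)$ there are a signal obtained by permuting $(\mu_1,\dots,\mu_n)$, and a noise law in $\mathcal P$ with independent coordinates, under which
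\[
\PP\big(\check r\ge\lfloor\rho\,e^{-D\lambda(\rho)}\rfloor\big)\ge1-3\delta.
\]
\end{theorem}

\begin{remark}
Theorems \ref{th2} and \ref{th4} determine the optimal honest radius up to the factor $e^{D\lambda(\rho)}$; we do not determine it up to a constant. Both lower bounds concern the class $\mathcal P$. They use noise that is biased and depends on the signal, as the model permits, and they make no claim about a known normal noise law.
\end{remark}

\subsection{Phase transitions}

Let $\sqrt{1+b^2}<c\le a$. Put $\phi(y)=\min\{\phi_b(y),(a-y)^2\}$ and
\begin{equation}\label{gamma}
\gamma=\min_{x,t\in[0,a]:\ (x-c)(t-c)\le0}\ \max\{\phi(x),\ \phi(t)+(x-t)^2\}.
\end{equation}

\begin{corollary}\label{cor}
Assume \eqref{N}, $c\le a$ and $1\le s\le\eps N$, and put
\[
r_\pm=\big\lfloor s\exp\{-\gamma\lambda^2(s)\pm D\lambda(s)\}\big\rfloor.
\]
Then $\PP(\hat r\le r_+)\ge1-2\delta$ for all $\theta\in\Theta(a,b)$ with $s_a=s$. Every honest ball has $\PP(\check r\ge r_-)\ge1-3\delta$ for some such $\theta$ and some noise law in $\mathcal P$. Furthermore:
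\begin{itemize}
\item[(i)] $0\le\gamma<u^2$;
\item[(ii)] $\gamma>0$ if and only if $c<a$ and $a^2-b^2>2$;
\item[(iii)] if $b=0$ and $c=(a^2+1)/(2a)$, then $\gamma=(\sqrt{2a^2-2}-a)_+^2$.
\end{itemize}
\end{corollary}

For $\sqrt{1+b^2}<c<a$ and $s/n\to0$ there are thus two regimes. If $1<a^2-b^2\le2$, the selector $\hat I$ makes about $s(s/n)^{u^2}$ mistakes, but every honest ball has worst-case radius at least $\lfloor s(s/n)^{o(1)}\rfloor$. If $a^2-b^2>2$, the honest radius is also polynomially smaller than $s$, but with a strictly smaller exponent. For example, $b=0$, $a=3$ and $c=5/3$ give $u^2=16/9$ and $\gamma=1$. When $a^2-b^2\le1$, Theorem \ref{th3} shows that even the risk is of order $s$.

Finally, the requirement $c^2>1+b^2$ contained in \eqref{N} is needed, except possibly at equality.

\begin{proposition}\label{prop2}
Let $b<c\le a$, $c^2<1+b^2$ and $1\le s\le\eps N$. There are a $\theta\in\Theta(a,b)$ with $s_a=s$ and a noise law in $\mathcal P$ under which every honest ball has $\PP(\check r\ge\eps N)\ge1-2\delta$.
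\end{proposition}

\section{Proofs of the theorems}\label{proofs}

By Markov's inequality, a noise law belongs to $\mathcal P$ as soon as
\begin{equation}\label{mgf}
\EE\exp\Big(\sum_{i\in I}\xi_i^2\Big)\le e^{C|I|},\qquad I\subseteq[n].
\end{equation}
Since $H\ge1$, the bound \eqref{A1} also holds for $M<0$.

\begin{proof}[Proof of Lemma \ref{lem1}]
On $[0,n]$ the function $\ell$ is increasing, strictly concave and subadditive, with $\ell'=\lambda^2$ and $\ell(j)/j=\lambda^2(j/e)$. For $c=0$ the active set is the support, and (ii) and the first claim of (i) are clear.

Let $c>0$ and consider a minimizer in \eqref{active} of size $s\ge1$. Removing one element shows that its members satisfy $\mu_i^2\ge c^2(\ell(s)-\ell(s-1))>c^2\lambda^2(s)$. Adding one element shows that the other coordinates satisfy $\mu_i^2<c^2\lambda^2(s)$. Thus the minimizers are upper level sets of $\mu$. The smallest one is therefore unique, and $I_c$ commutes with permutations. For $b<c$, adding the optimality inequalities for $I_b$ and $I_c$ gives $(c^2-b^2)(\ell(s_c)-\ell(s_b))\le0$. This proves (i).

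Adding to $I_c$ the coordinates of ranks $s_c+1,\dots,j$ gives
\[
(j-s_c)\mu_{[j]}^2\le c^2(\ell(j)-\ell(s_c))\le c^2(j-s_c)\ell(j)/j,
\]
which is (ii).

For (iii), let $J=I_c(z)$, $j=|J|\ge1$ and $|J\cap T|=pj$. Compare $J$ with $J\cap T$, and $I_b(\theta)$ with $I_b(\theta)\cup(J\setminus T)$. This gives
\[
c^2(\ell(j)-\ell(pj))\le\sum_{i\in J\setminus T}\mu_i^2\le b^2\ell(j).
\]
Hence $p>0$. Since $\ell(pj)\le p(1+\frac12\log\frac1p)\ell(j)\le\sqrt p\,\ell(j)$, we get $\sqrt p\ge1-b^2/c^2$.

For (iv), the Cauchy--Schwarz inequality gives $(y-bv)_+^2+v^2\ge y^2/(1+b^2)$ for $v\ge0$. Hence $(y-bv)_+^2\ge py^2/(1+b^2)-pv^2$. Apply this with $v=\lambda(j/e)$, and use (ii) at level $b$ together with $\sum_{j\le n}(e^2n/j)^p\le e^2n/(1-p)$.
\end{proof}

We need three more lemmas. The first is a standard factorial moment bound.

\begin{lemma}\label{lem2}
For fixed $J\subseteq[n]$ and $d_i\ge0$, let $Y=\#\{i\in J:|\xi_i|\ge d_i\}$ and $m=e^C\sum_{i\in J}e^{-d_i^2}$. Then $\EE Y\le Hm$, and $\PP(Y\ge z)\le H(em/z)^z$ for all $z>0$.
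\end{lemma}

\begin{proof}
By \eqref{A1}, $\PP(|\xi_i|\ge d_i\text{ for all }i\in T)\le H\prod_{i\in T}e^{C-d_i^2}$. Singletons give the first claim. Summing over sets $T$ of size $k=\lceil z\rceil$ gives $\PP(Y\ge z)\le Hm^k/k!\le H(em/k)^k$. This proves the second claim if $em\le z$, and otherwise that claim is trivial.
\end{proof}

\begin{lemma}\label{lem3}
The map $(d_1,\dots,d_n)\mapsto\lambda(\sum_ie^{-d_i^2})$ is $1$-Lipschitz for the supremum norm on $\RR^n$.
\end{lemma}

\begin{proof}
By the Gibbs variational formula, the map equals
\[
\min_p\Big(\sum_ip_id_i^2+\sum_ip_i\log(enp_i)\Big)^{1/2},
\]
where $p$ ranges over probability vectors. The second sum is at least $1$. For each $p$ the expression is therefore $1$-Lipschitz, by Minkowski's inequality.
\end{proof}

Let $\Gamma_m=\mathbb Z\cap(ne^{-m},ne^{1-m}]$ for integers $m\ge1$. Then $m\le\lambda^2(j)<m+1$ for $j\in\Gamma_m$, and $|\Gamma_m|\le ne^{1-m}$. Moreover, for $s\in[n]$,
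\begin{equation}\label{groups}
\Gamma_m\subseteq(3s,n]\quad\text{and}\quad|\Gamma_m|\ge ne^{-m}\qquad\text{if }1\le m\le\lambda^2(s)-3.
\end{equation}

\begin{lemma}\label{lem4}
Let $a^2>1+b^2$, $1\le s\le\eps n$, $\lambda=\lambda(s)$ and $x=x_*(s)+O(1/\lambda)$. Then $b\lambda(s/e^2)<x<a\lambda$, and each of
\[
se^{-(a\lambda-x)^2},\qquad se^{-(a\lambda(s/e^2)-x)^2},\qquad
S_1=\sum_{j=s}^ne^{-(x-b\lambda(j/e))^2},\qquad S_2=\sum_{j=3s+1}^ne^{-(x-b\lambda(j))^2}
\]
is $\asymp R(s)$. Here $\eps$ and the implied constants may depend on the constant in $O(1/\lambda)$.
\end{lemma}

\begin{proof}
We have $x=y_*\lambda+\nu\log\lambda/(2u\lambda)+O(1/\lambda)$ and $\sqrt{1+b^2}<y_*<a$. This gives the bounds on $x$ for small $\eps$. It also gives $(a\lambda-x)^2=u^2\lambda^2-\nu\log\lambda+O(1)$, and the same with $a\lambda(s/e^2)=a\lambda+O(1/\lambda)$ in place of $a\lambda$.

Grouping the indices by $\Gamma_m$ gives $T_{-3}\le S_2\le S_1\le e^3T_2$, where, with $q=bx/(1+b^2)$,
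\begin{equation}\label{T}
T_d=n\sum_{1\le m\le\lambda^2+d}e^{-m-(x-b\sqrt m)^2}
=ne^{-x^2/(1+b^2)}\sum_{1\le m\le\lambda^2+d}e^{-(1+b^2)(\sqrt m-q)^2}.
\end{equation}
We show that $T_d\asymp R(s)$ for $d\in\{-3,2\}$, using $ne^{-\lambda^2}=s/e$.

If $b=0$, the last sum is $\asymp1$ and $y_*^2=1+u^2$, which gives the claim.

If $0<b(a-b)\le2$, then $q=v\lambda+o(1)$ as $\lambda\to\infty$, for some $v\in(0,1]$. There are $2k+1$ integers $m$ with $k\le\sqrt m<k+1$, so the last sum is $O(\lambda)$. The terms with $q-2\le\sqrt m\le q-1$ show that it is $\asymp\lambda$. The claim follows from the identities $y_*^2/(1+b^2)=1+u^2$ and $1-\nu y_*/(u(1+b^2))=\nu$.

If $b(a-b)>2$, then $by_*>1+b^2$. The derivative of $m+(x-b\sqrt m)^2$ in $m$ is $1+b^2-bx/\sqrt m$. It is below a negative constant for $m\le\lambda^2+2$, and bounded for $m=\lambda^2+O(1)$. So the terms grow geometrically, and $T_d\asymp se^{-(x-b\lambda)^2}\asymp R(s)$ because $y_*-b=u$.
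\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
(i) If $\tilde s<s_a$, more than half of the $i\in I_a$ have $Z_i<c\lambda(s_a)-h_0$. By Lemma \ref{lem1}(i) they have $|\xi_i|\ge h_0+(a-c)\lambda(s_a)$. Hence
\[
\sum_{i\in I_a}\xi_i^2\ge(C+1)s_a+(a-c)^2s_a\lambda^2(s_a)/2,
\]
and \eqref{A1} applies.

(ii) Let $\zeta=c/\sqrt{1+b^2}$ and $k\le j\le N$. Put $\lambda=\lambda(j)$ and $\omega=(\zeta-1)\lambda/2$. By \eqref{N}, $\omega\ge2(C+5)\ge h_0$. Thus $y=c\lambda-h_0$ satisfies $y\ge\sqrt{1+b^2}(\lambda+\omega)$. Lemma \ref{lem1}(iv) with $1-p=(\lambda+\omega)^{-2}$ gives
\[
\sum_{i\notin I_b}e^{-(y-\mu_i)_+^2}\le e^2j(\lambda+\omega)^2e^{-2\lambda\omega-\omega^2}\le e^2je^{-\lambda\omega},
\]
because $(\lambda+\omega)^2\le e^{\lambda+\omega}\le e^{\lambda\omega+\omega^2}$. If $j$ belongs to the set in \eqref{stilde}, at least $j/4$ indices outside $I_b$ have $|\xi_i|\ge(y-\mu_i)_+$. By Lemma \ref{lem2}, this has probability at most
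\[
H(4e^{C+3-\lambda\omega})^{j/4}\le He^{-j\lambda\omega/8}=He^{-(\zeta-1)j\lambda^2(j)/16}.
\]
Sum over $j\ge k$, using $j\lambda^2(j)\ge(k\lambda^2(k)+j)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Each claim is trivial if the size on its right-hand side exceeds $\eps n$, since $R$ is then of order $n$. So we assume that this size is at most $\eps n$, and hence at most $N$. For a large enough integer constant $L$,
\begin{equation}\label{scontrol}
\PP(\tilde s\ge L\bar s_b)\le D(\bar s_b/n)^{1+u^2},\qquad
\PP(\tilde s<\bar s_a/L)\le D(\bar s_a/n)^{1+u^2}.
\end{equation}
Indeed, the first event is empty if $L\bar s_b>N$. Otherwise use Proposition \ref{prop1}(ii) and $\lambda^2(L\bar s_b)\ge\lambda^2(\bar s_b)/(1+\log L)$. The second event is empty if $s_a\le L$. Otherwise use Proposition \ref{prop1}(i) and $a>c$.

The function $x_*^2(k)$ is decreasing and changes by $O(1)$ when $k$ is multiplied by $L$. So, outside the respective events in \eqref{scontrol},
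\[
x_*(\tilde s)\ge x'=x_*(\bar s_b)-D/\lambda(\bar s_b),\qquad
x_*(\tilde s)\le x''=x_*(\bar s_a)+D/\lambda(\bar s_a),
\]
and therefore
\[
|\hat I\setminus I_b|\le\#\{i\notin I_b:|\xi_i|\ge(x'-\mu_i)_+\},\qquad
|I_a\setminus\hat I|\le\#\{i\in I_a:|\xi_i|\ge(\mu_i-x'')_+\}.
\]
By Lemmas \ref{lem1} and \ref{lem4}, the parameter $m$ of Lemma \ref{lem2} is at most $DR(\bar s_b)$ for the first count and at most $DR(\bar s_a)$ for the second. On the events in \eqref{scontrol} we bound the loss by $n$, and $n(k/n)^{1+u^2}\lesssim R(k)$. This proves \eqref{th1a}. With \eqref{mtr} it gives \eqref{th1b}.

Let $\theta\in\Theta(a,b)$. Outside both events in \eqref{scontrol} we have $R(\bar s)/D_0\le R(\tilde s)\le D_0R(\bar s)$ for a constant $D_0$, which proves \eqref{th1d}. There the loss is at most the sum $Y$ of the two counts, which is a count as in Lemma \ref{lem2} with $m\lesssim R(\bar s)$. Failure of coverage then forces $Y\ge1\vee(MR(\bar s)/D_0)$, and Lemma \ref{lem2} gives \eqref{th1c}.
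\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Write $I=I_c$ and $s=s_c\le N$. Let
\[
V_0(x)=\#\{i\notin I:Z_i\ge x\},\qquad V_1(x)=\#\{i\in I:Z_i<x\}.
\]

\emph{Step 1: a good event.} Let $\mathcal E$ be the intersection of the following five events.
\begin{itemize}
\item[(E1)] $s\le\hat s_+$.
\item[(E2)] $V_0(x)\le K\sum_{i\notin I}e^{-(x-\mu_i)_+^2}$ for all $x\in\mathbb Z$.
\item[(E3)] $V_1(x)\le K\sum_{i\in I}e^{-(\mu_i-x)_+^2}$ for all $x\in\mathbb Z$.
\item[(E4)] When $[n]\setminus I$ is listed by decreasing $\mu_i$, at least half of every initial segment has $|\xi_i|\le h$.
\item[(E5)] The same holds when $I$ is listed by increasing $\mu_i$.
\end{itemize}
We show that each fails with probability at most $\delta/5$. Event (E1) is automatic if $s\le\lceil\log K\rceil$. Otherwise Proposition \ref{prop1}(i) with $a=c$ bounds its failure probability by $He^{-s}\le H/K$.

Events (E2) and (E3) are linear envelopes, like those in \cite{Dan,KR}. For $1\le k\le n-s$, let $x^{(k)}$ be the smallest integer at which the right-hand side of (E2) is below $k$. If (E2) fails at $x$ with $V_0(x)=k$, then $x\ge x^{(k)}$, so $V_0(x^{(k)})\ge k$. By Lemma \ref{lem2}, the failure probability is at most $H\sum_{k\ge1}(e^{C+1}/K)^k\le\delta/5$. The argument for (E3) is symmetric.

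If an initial segment of length $k$ violates (E4) or (E5), the sum of $\xi_i^2$ over it is at least $kh^2/2$. By \eqref{A1}, each of these two events fails with probability at most $H\sum_{k\ge1}(e^C/K)^k\le\delta/5$. Hence $\PP(\mathcal E)\ge1-\delta$.

\emph{Step 2: coverage.} We work on $\mathcal E$. The summands in (E2) and (E3) are nonincreasing along the lists in (E4) and (E5). By Abel summation, each sum is at most twice its part over $\{i:|\xi_i|\le h\}$. On that part $|Z_i-\mu_i|\le h$. By Lemma \ref{lem1}(ii), at most $(j-1-s)_+$ inactive coordinates have $\mu_i>c\lambda(j/e)$. Thus, for all $x\in\mathbb Z$,
\begin{align}
V_0(x)&\le2K(j-1-s)_++G_0(x,c\lambda(j/e)),&&j\in[n],\label{V0}\\
V_1(x)&\le G_1(x,t),&&\text{if }\mu_i\ge t\text{ for all }i\in I.\label{V1}
\end{align}
If $j$ belongs to the set defining $\hat s_-$, then $\#\{i:Z_i\ge x\}\le s+V_0(x)$ and \eqref{V0} give $s\ge Kj\ge j$. So the first term of \eqref{V0} vanishes at $j=\hat s_-$; it also vanishes in the default case $\hat s_-=1$. By (E1), \eqref{V1} applies with $t=c\lambda(\hat s_+)$.

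For $x_1\le x_0$, the loss of $\{i:Z_i\ge x_0\}$ is at most
\[
V_0(x_0)+\#\{i:x_1\le Z_i<x_0\}+V_1(x_1).
\]
As $V_0$ and $V_1$ are integers, this is at most \eqref{crit}. The loss of $\varnothing$ is $s\le\hat s_+$. So $I\in B(\hat J,\hat r)$ on $\mathcal E$, and the ball is honest.

\emph{Step 3: deterministic cutoffs.} Now assume \eqref{N} and $s_b\le Q\bar s$. By Proposition \ref{prop1}(ii), there is a constant $D_0\ge1$ such that $\hat s_+\le D_0\bar s$ with probability at least $1-\delta/2$. Put $D_1=c\sqrt{\log(12eKD_0)}$. On that event,
\begin{equation}\label{thresholds}
c\lambda(\hat s_+)\ge\tau-D_1,\qquad c\lambda(j/e)\le\tau+D_1\quad\text{for }\bar s/(12K)\le j\le n.
\end{equation}

Let $\Lambda=\lambda(\rho)\ge1$. Let $y_0$ be the smallest $x\ge\tau$ such that $f(t)e^{-(x-t)^2}\le\rho$ for all $t\le\tau$. Let $y_1$ be the largest $x\le\tau$ such that this inequality holds for all $t\ge\tau$. The conditions are closed and $f\le n$, so both points exist and lie within $\Lambda$ of $\tau$.

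For $\tau\le x<y_0$, some $t\le\tau$ has $f(t)e^{-(x-t)^2}>\rho$, and then \eqref{rho} forces $f(x)\le\rho$. The same holds for $y_1<x\le\tau$, and $f(\tau)\le\rho$ in any case. By continuity,
\begin{equation}\label{window}
f\le\rho\quad\text{on }[y_1,y_0].
\end{equation}
Take $x_0=\lceil y_0\rceil$ and $x_1=\lfloor y_1\rfloor$, and put
\[
W=G_0(x_0,\tau+D_1)+\#\{i:x_1\le Z_i<x_0\}+G_1(x_1,\tau-D_1).
\]

\emph{Step 4: the expectation of $W$.} Let $d=D_1+h+2$. If $|Z_i-t|\le d$, then $|\xi_i|\ge(|t-\mu_i|-d)_+$. By Lemmas \ref{lem2} and \ref{lem3},
\begin{equation}\label{cell}
\EE\,\#\{i:|Z_i-t|\le d\}\le He^{C+1}n\,e^{-(\lambda(f(t))-d)_+^2},\qquad t\in\RR.
\end{equation}
The interval $[x_1,x_0]$ is covered by at most $2\Lambda+1$ intervals of half-width $d$ centred in $[y_1,y_0]$. By \eqref{window}, the middle term of $W$ has expectation at most $Dn\Lambda e^{-(\Lambda-d)_+^2}$.

Every $Z_i$ entering the first term of $W$ is within $d$ of some $t_k=\tau-k$, $k=0,1,\dots$. Its summand is then at most $e^{-(y_0-t_k-2d)_+^2}$. The vector $(\lambda(f(t_k)),\,y_0-t_k)$ has Euclidean norm at least $k$. By the choice of $y_0$, its norm is also at least $\Lambda$. So \eqref{cell} and the triangle inequality give
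\begin{align*}
\EE G_0(x_0,\tau+D_1)&\le Dn\sum_{k\ge0}e^{-(\lambda(f(t_k))-d)_+^2-(y_0-t_k-2d)_+^2}\\
&\le Dn\sum_{k\ge0}e^{-((\Lambda\vee k)-3d)_+^2}\le Dn\Lambda e^{-(\Lambda-3d)_+^2}.
\end{align*}
The last term of $W$ is bounded in the same way, with $t_k=\tau+k$ and with $t_k-y_1$ in place of $y_0-t_k$. Since $ne^{-\Lambda^2}=\rho/e$, we get $\EE W\le\rho e^{D\Lambda}$. By Markov's inequality, after enlarging $D$, we have $W\le\rho e^{D\Lambda}$ with probability at least $1-\delta/2$.

\emph{Step 5: size.} With probability at least $1-2\delta$, the event $\mathcal E$ and the events of Steps 3 and 4 all occur. Assume that they do. If $s\ge6K$ and $W>s/2$, then $\hat r\le\hat s_+\le2D_0W$.

In the remaining cases put $j=\lfloor s/(6K)\rfloor\vee1$, so that $j\ge\bar s/(12K)$. We claim that $\hat s_-\ge j$. This is trivial if $s<6K$. If $s\ge6K$ and $W\le s/2$, then \eqref{V1} and \eqref{thresholds} give
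\[
\#\{i:Z_i\ge x_0\}-G_0(x_0,c\lambda(j/e))\ge s-W\ge3Kj,
\]
which proves the claim. Now $G_0$ is nondecreasing and $G_1$ is nonincreasing in the second argument. By \eqref{thresholds}, the value of \eqref{crit} at $(x_1,x_0)$ is therefore at most $W$. In all cases the integer $\hat r$ is at most $2D_0W$, and \eqref{size} follows.
\end{proof}

The next proofs use an extremal signal. For $1\le s\le\eps n$, put
\begin{equation}\label{extremal}
\theta^\circ_j=a_s=a\lambda(s/e^2)\quad(j\le s),\qquad\theta^\circ_j=b\lambda(j+s)\quad(s<j\le n).
\end{equation}
Raise at most $s$ further entries to $a_s$, and let $s'\in[s,2s]$ be the number of entries at that level. Then $\mu_{[s']}>a\lambda(s'/e)$, so Lemma \ref{lem1}(ii) gives $|I_a|\ge s'$. For $k>s'$ we have $\mu_{[k]}\le b\lambda(k+2s-s')\le b\lambda(k)$, so Lemma \ref{lem1}(i) gives $|I_b|\le s'$. Hence every such signal, including $\theta^\circ$, lies in $\Theta(a,b)$, and its active set consists of the entries equal to $a_s$.

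\begin{proof}[Proof of Theorem \ref{th3}]
We use a prior with independent blocks. Let $x=x_*(s)$ if $a^2>1+b^2$, and $x=a_s$ otherwise. In both cases
\begin{equation}\label{both}
S_2\gtrsim R(s),\qquad se^{-(a_s-x)^2}\gtrsim R(s).
\end{equation}
In the first case this is Lemma \ref{lem4}. In the second case $R(s)=s$, and in \eqref{T} we have $q=v\lambda+o(1)$ with $v=ab/(1+b^2)<1$. A single term then gives $S_2\ge T_{-3}\gtrsim ne^{-x^2/(1+b^2)}\gtrsim s$.

Split $\{s+1,\dots,n\}$ into $s$ blocks by residue modulo $s$. The weights $w_j=e^{-(x-\theta_j^\circ)^2}$, $j>s$, are nonincreasing. So each block has total weight at least $s^{-1}\sum_{j>2s}w_j\ge S_2/s$. Put $p=2\eps R(s)/s$. For small $\eps$, \eqref{both} gives
\begin{equation}\label{p}
p\le\min\{1,\ CS_2/s,\ Ce^{-(a_s-x)^2}\}.
\end{equation}

In each block draw an index $j$ with probability proportional to $w_j$, a fair bit, and a mark that is present with probability $p$. All draws are independent. Obtain $\theta$ from $\theta^\circ$ by raising the chosen entry to $a_s$ in every block whose bit is $1$. Obtain $X$ from $\theta$ by replacing the chosen entry by $x$ in every marked block.

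Given $\theta$, the blocks of $\xi=X-\theta$ are independent, and each has at most one nonzero entry. If the bit is $0$, entry $j$ is moved to $x$ with probability at most $Cw_j$, by \eqref{p}. If the bit is $1$, only the raised entry can move, with probability at most $Ce^{-(a_s-x)^2}$. So $\EE\exp(\sum_{i\in T}\xi_i^2)\le1+C|T|$ for every subset $T$ of a block. Hence the conditional noise law satisfies \eqref{mgf}.

Now condition on all indices, all marks, and the bits of the unmarked blocks. This fixes $X$, while the chosen coordinates of the marked blocks remain active independently with probability $1/2$. So the number $Y$ of these coordinates that $\check I$ misclassifies has, unconditionally, the law $\mathrm{Bin}(s,p/2)$. Its mean is $\eps R(s)$.

The loss is at least $Y$, which gives the first claim. By \eqref{mtr}, $\mathrm{FDP}+\mathrm{NDP}\ge Y/(3s)$, which gives the second. If $Y\ge\eps R(s)/2$, then either coverage fails or $\check r\ge\eps R(s)/2$. Chebyshev's inequality gives the third claim.
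\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
As in classical lower bounds for confidence sets \cite{Low}, we force the ball to contain two distant targets. Here neither target need be the active set of the true signal. We may take $\theta=\mu$. Write $I=I_c$, $s=s_c$ and $h_1=\sqrt{C/2}$. We first fix a small constant $\kappa\in(0,1/2)$, and then choose $\eps$.

\emph{Step 1: two points.} Take a pair in \eqref{rho} with value at least $\rho/2$. Move its points by $h_1$ each, away from $\tau$ and in opposite directions, and then replace a negative point by zero. For small $\eps$ we have $\tau\ge h_1$. So we obtain $x,t\ge0$ on opposite sides of $\tau$, each at distance at least $h_1$ from it. Let $r=\min\{f(x),f(t)e^{-(x-t)^2}\}$. By Lemma \ref{lem3},
\[
\lambda(r)=\max\Big\{\lambda(f(x)),\ \sqrt{\lambda^2(f(t))+(x-t)^2}\Big\}\le\lambda(\rho)+1+3h_1.
\]
Thus $r\ge\rho e^{-D\lambda(\rho)}$. It suffices to prove the claim with $\lfloor\delta\kappa^2r/16\rfloor$ as the bound on the radius. We may therefore assume $\kappa^2r\ge16/\delta$.

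\emph{Step 2: the true noise.} Independently over $i$, let $Y_i$ be
\[
x\ \text{ with probability }\frac{\kappa^2r}{f(x)}e^{-(x-\mu_i)^2},\qquad
t\ \text{ with probability }\kappa e^{-(t-\mu_i)^2},
\]
and $\mu_i+h_11\{i\in I\}$ otherwise. Then $\EE e^{(Y_i-\mu_i)^2}\le e^{C/2}+2\kappa\le e^C$, so $Y-\mu$ satisfies \eqref{mgf}.

Let $U$ and $V$ be the sets of indices that take the first and the second option. Their expected sizes are $\kappa^2r$ and $\kappa f(t)\ge\kappa^2r$. Take $\kappa\le\delta/8$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta$, both sizes lie between $1/2$ and $3/2$ times their means, and $|(U\cup V)\cap I|\le s/2$. Fix such an outcome $Y=z$. Then
\begin{equation}\label{UV}
\frac{\kappa^2r}2\le|U|\le2\kappa f(x),\qquad|U\cup V|\le3\kappa f(t),\qquad
\frac{|U|}{|U\cup V|}e^{(x-t)^2}\le3\kappa.
\end{equation}
Let $z'$ be obtained from $z$ by changing the entries in $U$ from $x$ to $t$.

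\emph{Step 3: the active sets of $z$ and $z'$.} Let $J$ be $I_c(z)$ or $I_c(z')$, and suppose $j=|J|\ge1$. All entries in $J$ exceed $c\lambda(j)$. For $y\ge c\lambda(j)$, Lemma \ref{lem1}(iv) with $p=(1+b^2)/c^2$ gives $f(y)\le s_b+ej/(1-p)$. Apply this to those of $x,t$ that exceed $c\lambda(j)$. Lemma \ref{lem1}(iii) with $T=I_b\cup U\cup V$, together with \eqref{UV}, gives
\[
(1-b^2/c^2)^2j\le|J\cap T|\le s_b+5\kappa\Big(s_b+\frac{ej}{1-p}\Big).
\]
For small $\kappa$ it follows that $j\le D_2\bar s$, for a constant $D_2$. Choose $\eps$ so small that
\[
D_2\bar s\le N,\qquad c\lambda(D_2\bar s)>\tau-h_1,\qquad c\lambda(\bar s/(2e))<\tau+h_1.
\]
Then both $z$ and $z'$ are subject to the coverage requirement. In both, the entries not exceeding $\tau-h_1$ are inactive.

If either vector has $m\ge1$ entries of size at least $\tau+h_1$, then $m\ge\bar s/2$, because these include the entries in $I\setminus(U\cup V)$. They exceed $c\lambda(m/e)$, so they are all active by Lemma \ref{lem1}(ii). Consequently
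\begin{equation}\label{distance}
U\subseteq I_c(z)\triangle I_c(z').
\end{equation}

\emph{Step 4: two explanations of the data.} Let $\pi$ be a uniform random permutation of $[n]$, and write $\check B(y)$ for the ball computed from data $y$. Honesty for the signal $\pi z$ with zero noise gives
\begin{equation}\label{first}
\PP\big(I_c(\pi z)\in\check B(\pi z)\big)\ge1-\delta.
\end{equation}
Let $\pi'$ be an independent uniform permutation of $U\cup V$ that fixes the other indices. The vector $\xi=\pi'z-z'$ equals $x-t$ on a uniform random subset of $U\cup V$ of size $|U|$, and is zero elsewhere. That subset contains any given $k$ indices with probability at most $(|U|/|U\cup V|)^k$. Expanding the product $\prod_{i\in T}e^{\xi_i^2}$ and using \eqref{UV}, we get for $\kappa\le C/3$ and all $T\subseteq[n]$
\[
\EE\exp\Big(\sum_{i\in T}\xi_i^2\Big)\le(1+3\kappa)^{|T|}\le e^{C|T|}.
\]
So, given $\pi$, the data $\pi\pi'z$ arise from the signal $\pi z'$ and a noise law in $\mathcal P$. Since $\pi z'=\pi\pi'z'$ and $\pi\pi'$ is uniform, honesty gives
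\begin{equation}\label{second}
\PP\big(I_c(\pi z')\in\check B(\pi z)\big)\ge1-\delta.
\end{equation}

By \eqref{distance}, \eqref{first} and \eqref{second}, $\check r(\pi z)\ge|U|/2\ge\kappa^2r/4$ with probability at least $1-2\delta$. Averaging over $Y$ gives $\PP(\check r(\pi Y)\ge\kappa^2r/4)\ge1-3\delta$. Some fixed $\pi$ satisfies the same inequality. For this $\pi$, the data $\pi Y$ arise from the signal $\pi\mu$ and a noise law in $\mathcal P$ with independent coordinates.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\lambda=\lambda(s)$, and let $\theta\in\Theta(a,b)$ have $s_a=s$. Then $s_b=s_c=s$ and $\tau=c\lambda$. For $y\ge0$ and $y'=y\wedge a$, Lemma \ref{lem1} and grouping by $\Gamma_m$ give
\[
f(y\lambda)\le se^{-(a-y')^2\lambda^2}+e^3n\sum_{1\le m\le\lambda^2+2}e^{-m-(y'\lambda-b\sqrt m)_+^2}
\le se^{-\phi(y')\lambda^2+O(\lambda)}.
\]
Here we used that the minimum in \eqref{phib} is unchanged if $y-bv$ is replaced by its positive part. Truncation at $a$ keeps a pair on opposite sides of $c$ and does not increase its distance. Hence $\rho(\theta)\le se^{-\gamma\lambda^2+O(\lambda)}$.

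For $\theta^\circ$ and any $v\in[0,1]$, \eqref{groups} provides $\gtrsim se^{(1-v^2)\lambda^2}$ entries within $O(1)$ of $bv\lambda$. There are also $s$ entries at $a_s$. So $f(y\lambda)\ge se^{-\phi(y)\lambda^2-O(\lambda)}$ for $y\in[0,a]$, and $\rho(\theta^\circ)=se^{-\gamma\lambda^2+O(\lambda)}$. The function $r\mapsto re^{D\lambda(r)}$ is increasing on $(0,n]$ up to a constant factor. The claims about $r_\pm$ now follow from Theorems \ref{th2} and \ref{th4} with $Q=1$.

(i) One of $x,t$ in \eqref{gamma} is at least $c$, and $\phi\ge0$ on $[c,a]$. So $\gamma\ge0$. The function $\phi$ has its unique maximum $u^2$ at $y_*$. If $c\ne y_*$, the pair $x=t=c$ gives $\gamma<u^2$. If $c=y_*$, take $x=c+\eta$ and $t=c-\eta$ with small $\eta>0$. Convexity and $\phi_b(0)=-1$ give $\phi(t)\le u^2-\eta/c$, so again $\gamma<u^2$.

(ii) If $c=a$, the pair $x=t=a$ gives $\gamma=0$. Let $c<a$. On $[c,a]$ the function $\phi$ vanishes only at $a$. So a pair has value zero if and only if $x=a$, $t<c$ and $\phi_b(t)+(a-t)^2\le0$. By the Cauchy--Schwarz inequality,
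\[
v^2-1+(t-bv)^2+(a-t)^2\ge\frac{a^2}{2+b^2}-1,
\]
with equality at $v=ab/(2+b^2)$ and $t=a(1+b^2)/(2+b^2)$. If $a^2\le2+b^2$, these values satisfy $v<1$ and $t<c$. This proves (ii).

(iii) Here $\phi(y)=y^2-1$ on $[0,c]$ and $\phi(y)=(a-y)^2$ on $[c,a]$. If a minimizing pair has $t\le c\le x$, then $a\le\sqrt\gamma+\sqrt{2(1+\gamma)}$. If it has $x\le c\le t$, then $a\le\sqrt{2\gamma}+\sqrt{1+\gamma}$, which implies the previous inequality. So $\sqrt\gamma\ge w=(\sqrt{2a^2-2}-a)_+$. The pair $x=a-w$, $t=x/2$ is admissible because $w\le\sqrt\gamma<u$, and its value is $w^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
Take $\theta=\theta^\circ$, $k=3\eps N\ge3s$ and $y=c\lambda(k/e^2)$. Let $m=1\vee\lceil b^2y^2/(1+b^2)^2\rceil$. Since $bc<1+b^2$, \eqref{groups} applies to $\Gamma_m$ for small $\eps$. This group alone gives
\[
f(y)\gtrsim ne^{-y^2/(1+b^2)}\gtrsim k\exp\Big\{\Big(1-\frac{c^2}{1+b^2}\Big)\lambda^2(k)\Big\}.
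\]
So $\kappa=2k/(\delta f(y))\le C\wedge1$ for small $\eps$. Independently over $i$, put $X_i=y$ with probability $\kappa e^{-(y-\mu_i)^2}$, and $X_i=\theta_i$ otherwise. This noise satisfies \eqref{mgf}.

By Chebyshev's inequality, with probability at least $1-\delta$ the number of moved coordinates lies in $[k,3k/\delta]$. On that event, Lemma \ref{lem1}(ii) and (iii) give $k\le|I_c(X)|\le Dk\le N$. Honesty for the signal $X$ with zero noise then forces the ball to contain $I_c(X)$. With probability at least $1-\delta$ it also contains $I_c(\theta)$. When both hold, $\check r\ge(k-s)/2\ge\eps N$.
\end{proof}

\end{document}
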